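\documentclass[journal,10pt,twocolumn,twoside]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algpseudocode}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ps}[1]{\langle #1 \rangle}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\tr}{tr}

\title{Ouroboros: Random Cycle Updates Solve Quadratic Regularized Problems
over Graphs in Nearly Linear Time without Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

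\begin{document}
\maketitle

\begin{abstract}
The minimization of a strictly convex sum of convex quadratic terms, attached
to the nodes and edges of an arbitrary graph, is considered. Laplacian
smoothing, graph inpainting and Laplacian systems are of this type. In these
cases the proposed algorithm, called ``Ouroboros'', repeats three steps: add a
random edge to a spanning tree, minimize exactly along the resulting cycle, and
delete a random edge of this cycle. It has no step size, and it builds no
low-stretch tree, sparsifier or approximate factorization. A problem with $m$
terms is shown to be solved to relative accuracy $\varepsilon$, with high
probability, in $O(m\log^2 m\,\log(m/\varepsilon))$ operations in exact
arithmetic, whatever the graph and the coefficients. This follows from a
general theorem on products of the strongly dependent projections generated by
the basis exchange walk. If one update is made every $L$ exchanges in a space
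of dimension $k$, the error decays geometrically with a time constant of
$O(k(1+(\log k)/L))$ updates. This order is attained on large complete graphs
for every $L$, which determines the best order of $L$ in the worst case.
\end{abstract}

\section{Introduction}

Smoothing, interpolating or labelling data carried by the nodes of a network
\cite{zhu,snake} leads to the following problem. Given an undirected graph with
node set $V=\{1,\ldots,N\}$, find
\begin{equation}
\label{eq:reg}
\min_{x\in\bR^V}\ \sum_{i\in V}F_i(x(i))
+\sum_{\{i,j\}}\phi_{\{i,j\}}(x(i),x(j)),
\end{equation}
where the second sum runs over the edges and all the functions are convex.

The Snake algorithm of Salim, Bianchi and Hachem~\cite{snake} addresses such
problems through one-dimensional subproblems. It cuts a random walk into simple
paths and makes a proximal gradient step on each of them. Its appeal is that
nothing is prepared in advance, whereas the fast Laplacian solvers start by
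building a preconditioner. In return, the step sizes have to vanish, and the
convergence theorem of~\cite{snake} comes with no rate. That paper also
considers loop-erased walks, but sets them aside for lack of an unbiasedness
identity, and it asks how much sampling each iteration should involve.

We show that, for quadratic problems, random one-dimensional steps without any
preconditioner are enough to obtain a nearly linear running time on every
graph. Assume that each term of~\eqref{eq:reg} is a convex quadratic polynomial
and that the sum is strictly convex. A nonnegative quadratic form in two
variables is a sum of two squares, so the problem reads
\begin{equation}
\label{eq:quad}
\min_{x\in\bR^V}\ \tfrac12\|Ax\|^2-\ps{b,x},
\end{equation}
where $A\in\bR^{m\times N}$ has rank $N$ and at most two nonzero entries per
row. We denote the minimizer by $x_\star$.

The algorithm is easiest to describe for an electrical network. Keep a spanning
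tree and a current that meets the demands $b$, and repeat the following steps.
\begin{enumerate}
\item Add to the tree a uniformly chosen edge outside it.
\item Push current around the resulting cycle until Kirchhoff's voltage law
holds on this cycle.
\item Delete an edge of the cycle, chosen with probability proportional to its
resistance.
\end{enumerate}
Steps 1 and 3, which we call a \emph{pivot}, form a known Markov chain for
sampling spanning trees. At equilibrium, the cycle is a loop-erased walk closed
by one edge, hence the name ``Ouroboros''. More generally, Step~2 may be made
only once every $L$ pivots. Writing $k=m-N$, we prove three results.
\begin{itemize}
\item For any matrix $A$ of rank $N<m$, sparse or not, the error decreases
geometrically with a time constant of at most $k(1+(1+\log k)/L)$ updates, once
the chain is at equilibrium (Th.~\ref{th:main}).
\item Problem~\eqref{eq:quad} is solved to relative accuracy $\varepsilon$ with
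probability $1-\delta$ in $O(m\log^2m\,\log(m/(\varepsilon\delta)))$ operations
in exact arithmetic (Th.~\ref{th:solver}). No condition number appears, even
inside a logarithm.
\item The above time constant is sharp up to an absolute factor on large
complete graphs, for every $L$ (Th.~\ref{th:lower}). In the worst case, the
best order of $L$ is thus $\log k$.
\end{itemize}
These results do not cover nonquadratic penalties such as the total variation.
Unlike Snake, the algorithm also relies on a global data structure, of linear
size.

We now review the related literature, starting with Laplacian systems. Nearly
linear time was first reached by Spielman and Teng~\cite{st}. Their solver and
its successors \cite{kmp,js} rely on a recursive preconditioner, and the best
published bound that we know of is $O(m(\log\log N)^{O(1)}\log(1/\varepsilon))$
\cite{js}. Kyng and Sachdeva~\cite{ks} compute an approximate Cholesky
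factorization instead. The closest work to ours is that of Kelner, Orecchia,
Sidford and Zhu~\cite{kosz}, to whom Step~2 is due. They apply the randomized
Kaczmarz method~\cite{sv} to the fundamental cycles of one fixed tree of low
stretch, built beforehand. This gives a time constant of
$O(m\log N\log\log N)$ updates and a running time of
$O(m\log^2N\log\log N\log(1/\varepsilon))$. Their method is accelerated
in~\cite{ls}, tested in~\cite{bdg}, and transposed to cuts in~\cite{hjpw}.

For Laplacians, our running time is larger than that of~\cite{js}. The gain is
that no structure approximating the graph has to be built, which, to our
knowledge, is true of no earlier nearly linear solver. In addition, the time
constant is at most $2k$ updates as soon as $L\geq1+\log k$. The value $k$ is
singled out in~\cite[Sec.~9.3]{kosz} as the ideal one, which an orthonormal
basis of the cycle space would give.

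For a general $A$ with two nonzero entries per row, $A\tp A$ is said to have
factor width two. Daitch and Spielman~\cite{ds} solve such systems by finding a
scaling that makes them diagonally dominant. Their running time is
$\widetilde O(m\log(\kappa/\varepsilon))$, where $\kappa$ is the condition
number. The algorithm of~\cite{ajss} does not need the factor $A$, and it also
depends polylogarithmically on the conditioning. Th.~\ref{th:solver} removes
this dependence from the operation count. We do not study bit complexity.

Finally, the pivot was proposed as a sampler, with a logarithmic cost per step,
by Russo, Teixeira and Francisco~\cite{rtf}. Its spectral gap and its mixing
time were bounded by Anari \emph{et al.}~\cite{alov,alovv}, building on Kaufman
and Oppenheim~\cite{ko}. Independent determinantal samples are used for
regression in~\cite{dw} and for block coordinate descent in~\cite{mdk,rk}.
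Independent random forests give Monte Carlo estimators for Laplacian smoothing
in~\cite{pabt}. Here a single trajectory of the chain is used, and consecutive
updates are far from independent.

\section{Outline of the approach and paper organization}

The vector $f_\star=Ax_\star$ is the solution of $A\tp f=b$ with the smallest
norm. Starting from any solution $f_0$, one can approach it by the iterations
\begin{equation}
\label{eq:iter}
f_n=f_{n-1}-\ps{u_n,f_{n-1}}\,u_n,
\end{equation}
where the $u_n$ are unit vectors of $K=\ker A\tp$. In Sec.~\ref{sec:general},
we generate these vectors by pivots, for an arbitrary subspace $K$, and we
state the main theorem.

The first ingredient is that, at equilibrium, $\bE[u_nu_n\tp]$ equals $1/k$
times the projector onto $K$. If the $u_n$ were independent, each update would
remove a fraction $1/k$ of the mean squared error. This identity is given in
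Sec.~\ref{sec:algo}, together with its form for loop-erased walks and the
complete algorithm. Sec.~\ref{sec:1D} shows that a pivot and an update cost
$O(\log m)$ operations, however long the cycle is. Sec.~\ref{sec:examples} is
devoted to examples.

The difficulty is that the chain may need on the order of $k$ pivots to forget
its state. Waiting that long between two updates would give a quadratic running
time. To avoid this, we measure how much is known about $u_n$ when the tree is
only known to lie in a subgraph with $j$ additional edges. The vector $u_n$ is
then isotropic in a space of dimension $j$, so that a fraction at most $1/j$ of
the variance of $u_nu_n\tp$ is predictable. We bound the Green operator of the
chain by a sum of such conditional variances. The whole effect of the
dependence is then the harmonic sum $\sum_{j<k}1/j$. This is done in
Sec.~\ref{sec:proof}. Sec.~\ref{sec:conc} concludes, and the appendices contain
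the two remaining proofs.

\section{A General Projection Algorithm}
\label{sec:general}

\emph{Notations.} Let $E$ be a set of size $m$ and $(\delta_e)_{e\in E}$ the
canonical basis of $\bR^E$. We write $T+e$ and $T-e$ for the addition and the
removal of an element. For matrices, $\|\cdot\|$ is the operator norm,
$\|\cdot\|_F$ is the Frobenius norm and $\preceq$ is the semidefinite order.
The letter $C$ stands for an absolute constant, not always the same.

\subsection{Problem and General Algorithm}

Let $K$ be a subspace of $\bR^E$ of dimension $k\geq1$, with orthogonal
projector $\Pi$. Given $f_0\in\bR^E$, we look for the point
$f_\star=f_0-\Pi f_0$ of smallest norm in $f_0+K$.

For $H\subset E$, let $K_H$ be the space of the vectors of $K$ supported in
$H$, and let $\Pi_H$ be its orthogonal projector. A \emph{basis} is a set $T$
of size $m-k$ such that $K_T=\{0\}$. If $T$ is a basis and $e\notin T$, then
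$K_{T+e}$ is a line. We denote by $u_{T+e}$ a unit vector of this line, whose
sign plays no role. Note that $u_{T+e}(e)\neq0$.

Starting from a basis $T_0$, the $t$-th \emph{pivot} draws $e$ uniformly in
$E\setminus T_{t-1}$ and sets $\xi_t=T_{t-1}+e$. It then draws $g\in\xi_t$ with
probability $u_{\xi_t}(g)^2$ and sets $T_t=\xi_t-g$. This set is a basis,
because $u_{\xi_t}(g)\neq0$.

Given an integer $L\geq1$, we study the iterations~\eqref{eq:iter} with
$u_n=u_{\xi_{nL}}$. Since $f_\star$ is orthogonal to $K$,
\[
f_n-f_\star=M_n(f_0-f_\star),\quad
M_n=Q(\xi_{nL})\cdots Q(\xi_{2L})Q(\xi_L),
\]
where $Q(\xi)=\Pi-u_\xi u_\xi\tp$.

For a set $T$ of size $m-k$, let $\mu(T)$ be the principal minor of $\Pi$
indexed by $E\setminus T$. It is positive exactly when $T$ is a basis. We shall
see in Prop.~\ref{prop:exp} that $\mu$ is a probability measure, invariant
under pivots.

\subsection{Geometric convergence}

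Define
\begin{equation}
\label{eq:tau}
\eta_k=\sum_{j=1}^{k-1}\frac1j\leq1+\log k,\qquad
\tau_L=k\Bigl(1+\frac{\eta_k}{L}\Bigr).
\end{equation}
The proof of the following theorem is postponed to Sec.~\ref{sec:proof}.

\begin{theorem}
\label{th:main}
Let $K$ be any subspace of dimension $k\geq1$, and let $L\geq1$.
\begin{enumerate}
\item If $T_0$ has law $\mu$, then for all $n\geq1$,
\begin{equation}
\label{eq:main}
k\Bigl(1-\frac1k\Bigr)^n\leq\bE\|M_n\|_F^2\leq
k\Bigl(1-\frac1{\tau_L}\Bigr)^n.
\end{equation}
\item Let $T_0$ be any basis, let $\varepsilon,\delta\in(0,1/2]$, and let
$n\geq C\tau_L\log(k/(\varepsilon\delta))$. With probability at least
$1-\delta$, the inequality $\|f_n-f_\star\|\leq\varepsilon\|f_0-f_\star\|$
holds for all $f_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Whatever the choice of the $u_n$, a product of $n$ such projections is the
identity on a subspace of $K$ of dimension at least $k-n$. No rule can
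therefore give the guarantee of the second item with fewer than $k$ updates.
\end{remark}

We shall use one external result on the pivots. By~\cite[Th.~1]{alovv}, if a
probability measure on sets of size $k$ has a generating polynomial that is
log-concave on the positive orthant, then its down-up walk is within total
variation $\delta$ of equilibrium after $O(k\log(k/\delta))$ steps, from any
point of the support. A step of this walk drops a uniform element, then adds an
element with probability proportional to the mass of the resulting set. By
Prop.~\ref{prop:exp} below, $(E\setminus T_t)$ is such a walk. If the columns
of $U$ form an orthonormal basis of $K$, the Cauchy--Binet formula shows that
the generating polynomial is $\det(U\tp\mathrm{diag}(z)U)$, which is
log-concave. Hence, for $\delta\leq1/2$ and any basis $T_0$,
\begin{equation}
\label{eq:mix}
t\geq Ck\log(k/\delta)\ \Longrightarrow\
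d_{\mathrm{TV}}(\mathrm{law}(T_t),\mu)\leq\delta.
\end{equation}

\section{The Ouroboros Algorithm}
\label{sec:algo}

\subsection{Notations}

We return to Problem~\eqref{eq:quad}.
\begin{assumption}
\label{ass:A}
The matrix $A\in\bR^{m\times N}$ has rank $N<m$, and each of its rows has one
or two nonzero entries.
\end{assumption}
From now on, $E$ indexes the rows $a_e$ of $A$. The \emph{endpoints} of $e$ are
the nodes where $a_e$ is nonzero. We call $e$ an \emph{edge} if it has two
endpoints and a \emph{half-edge} otherwise. We take $K=\ker A\tp$, so that
$k=m-N$. Let $A_T$ and $f_T$ be the restrictions of $A$ and $f$ to the rows in
$T$. The bases are the sets $T$ for which $A_T$ is invertible. Since
complementary minors of an orthogonal matrix agree up to sign,
$\mu(T)=\det(A_T)^2/\det(A\tp A)$.

We speak of the \emph{network case} when $a_e=\sqrt{w_e}(\delta_i-\delta_j)$
for the edges $e=\{i,j\}$ of a connected multigraph on $V\cup\{0\}$, with
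$w_e>0$ and the convention $\delta_0=0$. The bases are then the spanning trees,
and $\mu(T)$ is proportional to $\prod_{e\in T}w_e$. Let $r_e=1/w_e$. If
$\gamma$ is the cycle of $T+e$, with signed indicator $\chi$ and total
resistance $r(\gamma)=\sum_{g\in\gamma}r_g$, then $u_{T+e}$ is the vector
$u_\gamma$ given by
\[
u_\gamma(g)=\chi(g)\sqrt{r_g/r(\gamma)}.
\]
In terms of the currents $\sqrt{w_e}f(e)$, we recover the three steps of the
introduction.

\subsection{Writing the Projector as an Expectation}

The construction below applies to any subspace $K$. It is the sequential
sampling of a determinantal measure~\cite{hkpv}, in the reverse form used
in~\cite{dw}, and we do not claim its properties as new.

Set $H_k=E$. For $j=k,\ldots,1$, draw $g_j$ with the conditional law
\[
\bP(g_j=g\mid H_k,\ldots,H_j)=\Pi_{H_j}(g,g)/j,
\]
and set $H_{j-1}=H_j-g_j$. When $\Pi_H(g,g)>0$, we have
\begin{equation}
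\label{eq:rankone}
\Pi_{H-g}=\Pi_H-\frac{\Pi_H\delta_g\delta_g\tp\Pi_H}{\Pi_H(g,g)}.
\end{equation}
Thus $\tr\Pi_{H_j}=j$ at each stage, and $(H_j)$ is a well defined Markov
chain.

\begin{prop}
\label{prop:exp}
The set $H_0$ has law $\mu$. Given $H_0$, the sequence $(g_1,\ldots,g_k)$ is a
uniform ordering of $E\setminus H_0$. Moreover, for $1\leq i\leq j\leq k$,
\begin{equation}
\label{eq:mart}
\bE[\Pi_{H_i}\mid H_j]=\frac ij\,\Pi_{H_j}.
\end{equation}
In particular, $\mu$ is invariant under pivots, and
\begin{equation}
\label{eq:iso}
\bE[u_{H_1}u_{H_1}\tp]=\Pi/k.
\end{equation}
\end{prop}

\begin{proof}
Let $v_g=\Pi\delta_g$. The space $K_H$ is the orthogonal complement in $K$ of
the $v_{g'}$, $g'\notin H$. Hence $\Pi_H(g,g)$ is the squared distance from
$v_g$ to their span. The probability of a sequence $(g_k,\ldots,g_1)$ is
therefore the Gram determinant of $v_{g_k},\ldots,v_{g_1}$ divided by $k!$,
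that is, $\mu(H_0)/k!$. This gives the first two claims.

Averaging~\eqref{eq:rankone} gives
$\bE[\Pi_{H_{j-1}}\mid H_j]=(1-1/j)\Pi_{H_j}$, and \eqref{eq:mart} follows by
iteration. The case $i=1$, $j=k$ is~\eqref{eq:iso}. Finally, the two halves of
a pivot draw $H_1$ given $H_0$, and then $H_0$ given $H_1$. This preserves
$\mu$.
\end{proof}

The next statement plays for loop-erased walks the role that
\cite[Prop.~2]{snake} plays for ordinary walks. The unbiasedness holds in the
space of cycles.

\begin{coro}
In the network case, draw $e$ uniformly in $E$. Run the random walk with
conductances $w$ from one endpoint of $e$ until it hits the other, and erase
its loops. If the resulting path is the edge $e$, set $u=0$. Otherwise, close
it by $e$ into a cycle $\gamma$ and set $u=u_\gamma$. Then
$\bE[uu\tp]=\Pi/m$.
\end{coro}

\begin{proof}
The path between two given nodes in a tree $T\sim\mu$ has the law of the
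loop-erased walk between them \cite{pem,wil}. Hence
$\bE[uu\tp]=m^{-1}\bE\sum_{e\notin T}u_{T+e}u_{T+e}\tp$, which equals $\Pi/m$
by~\eqref{eq:iso}.
\end{proof}

\subsection{Main Algorithm}

The algorithm is given in Table~\ref{tab:algo}. It starts with $t_0$ pivots
without updates, and it solves one system with $A_T\tp$ and one with $A_T$. We
count as one operation an exact arithmetic operation on real numbers, a
comparison, or a uniform random draw.

\begin{table}[t]
\caption{The Ouroboros algorithm.}
\label{tab:algo}
\begin{algorithmic}
\Procedure{Ouroboros}{$A,b,L,t_0,n$}
\State $T\gets$ any basis
\State apply $t_0$ pivots to $T$
\State $f\gets$ the solution of $A\tp f=b$ supported in $T$
\For{$t=1,\ldots,nL$}
\State draw $e$ uniformly in $E\setminus T$
\State $u\gets u_{T+e}$
\If{$L$ divides $t$}
\State $f\gets f-\ps{u,f}u$
\EndIf
\State draw $g$ with probability $u(g)^2$
\State $T\gets T+e-g$
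\EndFor
\State \textbf{return} $A_T^{-1}f_T$
\EndProcedure
\end{algorithmic}
\end{table}

\begin{theorem}
\label{th:solver}
Let Ass.~\ref{ass:A} hold, let $\varepsilon,\delta\in(0,1/2]$ and let
$1\leq L\leq2+\log m$. Take
\[
t_0=\lceil Ck\log(4k/\delta)\rceil,\qquad
n=\Bigl\lceil\tau_L\log\frac{64m^5}{\varepsilon^2\delta^3}\Bigr\rceil,
\]
with $C$ as in~\eqref{eq:mix}. With probability at least $1-\delta$, the output
$x$ satisfies
\[
\|A(x-x_\star)\|\leq\varepsilon\|Ax_\star\|.
\]
The algorithm uses $O(m\log^2m\,\log(m/(\varepsilon\delta)))$ operations and
stores $O(m)$ numbers.
\end{theorem}

\begin{proof}
For a basis $T$, define the matrix $Y_T$ by $Y_Tf=AA_T^{-1}f_T$. Let $T_0$ be
the basis reached after the first $t_0$ pivots. The initial vector is
$f_0=Y_{T_0}\tp f_\star$, and $\|f_0-f_\star\|\leq\|f_0\|$ since
$f_0-f_\star=\Pi f_0$. Moreover $Y_Tf_\star=f_\star$ for every $T$, so that
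$A(x-x_\star)=Y_{T_{nL}}(f_n-f_\star)$. Therefore
\begin{equation}
\label{eq:three}
\|A(x-x_\star)\|\leq\|Y_{T_{nL}}\|\,\|M_n\|\,\|Y_{T_0}\|\,\|Ax_\star\|.
\end{equation}

The row of $Y_T$ indexed by $e\in T$ is $\delta_e$. For $e\notin T$, it lists
the coordinates of $a_e$ in the basis $(a_g)_{g\in T}$, which are the numbers
$-u_{T+e}(g)/u_{T+e}(e)$. Its squared norm is then $u_{T+e}(e)^{-2}-1$. Given
$H_1$, the element $g_1$ has law $u_{H_1}(\cdot)^2$, so the conditional mean of
$u_{H_1}(g_1)^{-2}$ is the size of the support of $u_{H_1}$, which is at most
$N+1$. For $T\sim\mu$, we obtain
\[
\bE\|Y_T\|_F^2\leq N+kN\leq m^2.
\]

By~\eqref{eq:mix}, we may assume $T_0\sim\mu$ at a cost of $\delta/4$ in
probability. Then $T_{nL}\sim\mu$ as well. By Markov's inequality
and~\eqref{eq:main}, each of the bounds
\[
\|Y_{T_0}\|^2\leq\frac{4m^2}\delta,\ \
\|Y_{T_{nL}}\|^2\leq\frac{4m^2}\delta,\ \
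\|M_n\|^2\leq\frac{4k}\delta e^{-n/\tau_L}
\]
fails with probability at most $\delta/4$. When all three hold,
\eqref{eq:three} gives the stated accuracy.

Since $L\tau_L=k(L+\eta_k)$, the number of pivots is
$O(m\log m\,\log(m/(\varepsilon\delta)))$. The complexity follows from
Prop.~\ref{prop:ds} below.
\end{proof}

The next theorem, proven in Appendix~\ref{app:lower}, shows that the harmonic
sum in $\tau_L$ cannot be removed.

\begin{theorem}
\label{th:lower}
Consider the network case on the complete graph with $q=N+1$ nodes and unit
weights, and let $T_0\sim\mu$. If $q$ exceeds an absolute constant, then for
all $L,n\geq1$,
\[
\bE\|M_n\|_F^2\geq\frac k2\exp\Bigl(-\frac{Cn}{\tau_L}\Bigr).
\]
\end{theorem}

\begin{remark}
By Th.~\ref{th:main} and~\ref{th:lower}, the worst-case time constant is of
order $k(1+(\log k)/L)$ when counted in updates, and $k(L+\log k)$ when counted
in pivots. Both counts are within a constant factor of their infimum over $L$
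exactly when $L$ is of order $\log k$. This settles, for the present algorithm,
the analogue of the question on $L$ asked in~\cite{snake}.
\end{remark}

\section{Pivots and updates by operations over paths}
\label{sec:1D}

\begin{prop}
\label{prop:ds}
Let Ass.~\ref{ass:A} hold. A basis can be found in $O(m)$ operations, and a
system with $A_T$ or $A_T\tp$ can be solved in $O(N)$ operations. The pair
$(T,f)$ can be kept in a structure of size $O(m)$, built and read in
$O(m\log m)$ operations, in which a pivot and an update cost $O(\log m)$
operations each.
\end{prop}

The three subsections below prove this statement.

\subsection{Structure of a basis}

The matrix $A_T$ is block diagonal along the connected components of $(V,T)$.
Being invertible, it has square blocks. Each component thus consists of a
spanning tree and one \emph{extra row}, which is an edge or a half-edge.

On a component, the rows of the tree have a one-dimensional kernel. A traversal
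gives a vector $\nu$ spanning it. To solve $A_Tx=y$, solve the equations of the
tree by a traversal, then add the multiple of $\nu$ required by the extra row.
To solve $A_T\tp f_T=b$, take the inner product with $\nu$, which gives the
value of $f$ on the extra row, then proceed from the leaves. To find a first
basis, take a spanning tree of each component of $(V,E)$ and add a row $e$ with
$\ps{a_e,\nu}\neq0$. Such a row exists because $A$ has rank $N$.

\subsection{Operations over a path}

A \emph{transport} along a simple path is a nonzero vector $z$, supported on
the edges of the path, such that $A\tp z$ vanishes at its interior nodes. It is
unique up to a factor, and $A\tp z$ is nonzero at both ends. The \emph{record}
of the path consists of these two end values, which fix the normalization, and
of the numbers $\|z\|^2$ and $\ps{z,f}$.

If a path is the concatenation at a node $v$ of two paths with transports $z'$
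and $z''$, it has the transport
\[
z=z'+\sigma z'',\qquad\sigma=-(A\tp z')(v)/(A\tp z'')(v).
\]
Its record is obtained from the two records in $O(1)$ operations. Adding
$\theta z$ to $f$ increases $\ps{z,f}$ by $\theta\|z\|^2$. This addition can be
left pending, and passed later to the two subpaths with the coefficients
$\theta$ and $\sigma\theta$.

We store the forest formed by the trees of the components in top
trees~\cite{top}. These are binary hierarchies of subtrees, called clusters, of
linear size and logarithmic height. Linking two trees, cutting an edge, or
making a given path the path of the root cluster takes $O(\log m)$ splits and
joins of clusters \cite[Th.~1]{top}. One can also, in $O(\log m)$ operations,
test whether two nodes are in the same tree, find a marked node in a tree, and
find the meeting point of three nodes \cite[Th.~7 and~15]{top}.

To the path of each cluster we attach its record, its coefficient $\sigma$ and
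its pending addition. Records are computed at joins, and pending additions are
passed down at splits. We can thus read the record of any path of the forest,
and add a multiple of its transport to $f$, in $O(\log m)$ operations. At the
same cost, we can draw an edge $g$ of the path with probability
$z(g)^2/\|z\|^2$, by descending from the root with the weights $\|z'\|^2$ and
$\sigma^2\|z''\|^2$. Each extra row is attached to one of its endpoints, which
is marked. The set $E\setminus T$, and the values of $f$ outside the forest,
are kept in arrays.

\subsection{Splitting $u_{T+e}$ into simple paths}

Let $R$ consist of $e$ and of the extra rows of the components that $e$ meets,
so that $|R|\leq3$. Call \emph{terminals} the endpoints of these rows. The
vector $u=u_{T+e}$ vanishes on the other components, whose blocks are
invertible. It also vanishes on any forest edge that has no terminal on one of
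its sides, as one sees by applying $A\tp u=0$ from the leaves of that side.

The remaining forest edges form $O(1)$ edge-disjoint paths, obtained by cutting
at the terminals and at the meeting points of triples of terminals. They are
found by $O(1)$ queries. On each of them, $u$ is a multiple of the transport.
Hence
\[
u=\sum_{g\in R}\alpha_g\delta_g+\sum_p\beta_pz_p,
\]
where $z_p$ is the transport of the $p$-th path. The equations $A\tp u=0$ at
the terminals and meeting points form a linear system of bounded size, which
determines $(\alpha,\beta)$ up to a factor. The records then give $\|u\|^2$ and
$\ps{u,f}$, so there is no need to normalize $u$. The update of $f$ and the
draw of $g$ each take $O(1)$ operations over paths.

To complete the pivot, remove the marks of the rows of $R$, and cut $g$ if it
is in the forest. Then go through the rows of $R\setminus\{g\}$. Link a row if
its endpoints lie in two different trees, and otherwise declare it an extra row
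and mark it. Since $T+e-g$ is a basis, each component ends up with exactly one
extra row. This proves Prop.~\ref{prop:ds}.

\section{Examples}
\label{sec:examples}

\subsection{Smoothing over Graphs}

The proximity operator of the Laplacian regularization is the minimizer of
\[
\tfrac12\|x-y\|^2+\tfrac\lambda2\sum_{\{i,j\}}w_{\{i,j\}}(x(i)-x(j))^2.
\]
This is the network case, with one half-edge per node and $b=y$. Each update
acts on a simple cycle of the graph, or on a simple path together with the
half-edges at its ends. The cost given by Th.~\ref{th:solver} depends neither
on $\lambda$ nor on the weights. The theorem applies equally to penalties
$(\alpha_ex(i)-\beta_ex(j))^2$ with arbitrary real coefficients, which include
the normalized and the signed Laplacians.

\subsection{Graph Inpainting}

In harmonic interpolation~\cite{zhu}, the Laplacian energy is minimized while
$x$ is prescribed on a set of observed nodes. The unknowns are the values at
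the other nodes, and an edge with exactly one observed endpoint becomes a
half-edge. The matrix $A$ has full column rank as soon as every component of
the graph contains an observed node.

\subsection{Laplacian solvers by cycles and by cuts}

A Laplacian system on a connected graph, with a right-hand side of zero sum, is
the network case once the potential of one node is set to zero.

Th.~\ref{th:main} can also be applied to the range of $A$ in place of
$\ker A\tp$, with $k=N$ and $f_n=A(x_n-x_\star)$. The bases are then the
complements of the spanning trees. A pivot deletes a uniform edge of the tree,
and reconnects the two sides by an edge drawn with probability proportional to
its weight. An update adds to the potentials of one side the constant that
minimizes~\eqref{eq:quad}. With $L=1$ and $x_0=0$, the relative accuracy
$\varepsilon$ is reached with probability $1-\delta$ after
$O(N\log(2N)\log(N/(\varepsilon\delta)))$ cut updates. The number of cut
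updates in~\cite{hjpw}, where a fixed low-stretch tree is used, is nearly
linear in $m$ instead of $N$. We claim no fast implementation of this variant.

\section{Proof of Th.~\ref{th:main}}
\label{sec:proof}

We use the chain $(H_j)$ of Prop.~\ref{prop:exp}. Functions of $H_j$ with
values in a Euclidean space are given the inner product
$\ps{h,h'}=\bE\ps{h(H_j),h'(H_j)}$ and the associated norm. For matrix values,
the Frobenius product is used. We write $u$ for the function $u_{H_1}$. On
functions of $H_1$, define
\[
Ph=\bE\bigl[\,\bE[h(H_1)\mid H_0]\bigm|H_1\bigr],\quad
\cE_L(h)=\ps{h,(I-P^L)h}.
\]
The operator $P$ is self-adjoint, and $0\preceq P\preceq I$. When $T_0\sim\mu$,
the sequence $(\xi_t)$ is a stationary and reversible Markov chain, with the
law of $H_1$ as its marginal and $P$ as its transition operator.

The proof has three steps. We first bound the Green operator $(I-P)^{-1}$. We
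deduce that a function which is everywhere orthogonal to $u$ cannot vary slowly
along the chain. We then apply this fact to the conditional second moments of
$M_n$. The use of $(I-P)^{-1}$ to quantify the dependence along a reversible
chain is classical~\cite{kv}.

The first step is the next lemma, whose proof is in Appendix~\ref{app:green}.
The bound $I-P\succeq I/k$ is known~\cite{alov}. We have not
seen~\eqref{eq:green} elsewhere.

\begin{lemma}
\label{lem:green}
On the centered functions of $H_1$, we have $I-P\succeq I/k$. Moreover, every
centered function $\psi$ satisfies
\begin{equation}
\label{eq:green}
\ps{\psi,(I-P)^{-1}\psi}\leq\sum_{j=1}^{k-1}\frac k{k-j}\,
\bigl\|\bE[\psi(H_1)\mid H_j]\bigr\|^2.
\end{equation}
\end{lemma}

\begin{prop}
\label{prop:key}
Let $h$ be a $K$-valued function of $H_1$ such that $u\tp h=0$ almost surely.
Then $\|h\|^2\leq\tau_L\,\cE_L(h)$.
\end{prop}

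\begin{proof}
Write $h=c+h_0$, where $c=\bE h\in K$, and set
\[
\psi=uu\tp c-c/k.
\]
This function is centered by~\eqref{eq:iso}. Since $u\tp h=0$,
\begin{equation}
\label{eq:orth}
0=\ps{uu\tp c,h}=\|c\|^2/k+\ps{\psi,h_0}.
\end{equation}
By~\eqref{eq:mart}, we have $\bE[uu\tp c\mid H_j]=\Pi_{H_j}c/j$ and
$\bE\|\Pi_{H_j}c\|^2=j\|c\|^2/k$. Hence
\[
\bigl\|\bE[\psi\mid H_j]\bigr\|^2
=\Bigl(\frac1{jk}-\frac1{k^2}\Bigr)\|c\|^2=\frac{k-j}{jk^2}\|c\|^2.
\]
The case $j=1$ and Lem.~\ref{lem:green} give
\begin{equation}
\label{eq:psi}
\|\psi\|^2=\frac{k-1}{k^2}\|c\|^2,\quad
\ps{\psi,(I-P)^{-1}\psi}\leq\frac{\eta_k}k\|c\|^2.
\end{equation}

For $s\in[0,1)$, we have $\sum_{i\geq1}s^{Li}\leq L^{-1}\sum_{i\geq1}s^i$.
Therefore, on centered functions,
\begin{equation}
\label{eq:PL}
(I-P^L)^{-1}\preceq\Bigl(1-\frac1L\Bigr)I+\frac1L(I-P)^{-1}.
\end{equation}
Note that $\cE_L(h_0)=\cE_L(h)$. By~\eqref{eq:orth} and the Cauchy--Schwarz
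inequality,
\[
\|c\|^4/k^2\leq\ps{\psi,(I-P^L)^{-1}\psi}\,\cE_L(h).
\]
Together with~\eqref{eq:psi} and~\eqref{eq:PL}, this yields
\[
\|c\|^2\leq\Bigl[\Bigl(1-\frac1L\Bigr)(k-1)+\frac{k\eta_k}L\Bigr]\cE_L(h).
\]
On the other hand, \eqref{eq:PL} and $I-P\succeq I/k$ give
\[
\|h_0\|^2\leq\Bigl[1-\frac1L+\frac kL\Bigr]\cE_L(h).
\]
The two brackets add up to $\tau_L$, and $\|h\|^2=\|c\|^2+\|h_0\|^2$.
\end{proof}

We now prove the first item of the theorem. If $k=1$, then $M_n=0$ and there is
nothing to show, so let $k\geq2$. Let $\mathcal H$ be the space of the
matrix-valued functions $Z$ of $H_1$ such that $Z=QZQ$ pointwise. The map
$Z\mapsto QZQ$ is the orthogonal projection onto $\mathcal H$. Hence
\[
\Phi Z=Q\,(P^LZ)\,Q
\]
defines a self-adjoint, positive semidefinite operator on $\mathcal H$, and
\begin{equation}
\label{eq:rayleigh}
\ps{Z,\Phi Z}=\|Z\|^2-\cE_L(Z),\qquad Z\in\mathcal H.
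\end{equation}
Each column of $Z\in\mathcal H$ takes its values in $K$ and is orthogonal to
$u$. Summing Prop.~\ref{prop:key} over the columns, we find that the norm of
$\Phi$ is at most $\rho=1-1/\tau_L$.

Let $Z_n(\xi)=\bE[M_nM_n\tp\mid\xi_{nL}=\xi]$, so that $Z_1=Q$. Given
$\xi_{nL}$, the matrix $M_n$ is independent of $\xi_{(n+1)L}$. By
reversibility, the law of $\xi_{nL}$ given $\xi_{(n+1)L}$ is described by
$P^L$. It follows that $Z_{n+1}=\Phi Z_n$, and that
\begin{equation}
\label{eq:repr}
\bE\|M_n\|_F^2=\bE\tr Z_n=\ps{Q,\Phi^{n-1}Q}.
\end{equation}
Since $\|Q\|^2=k-1\leq k\rho$, the upper bound in~\eqref{eq:main} follows.

Jensen's inequality, applied to the spectral decomposition of $\Phi$, gives for
every nonzero $Z\in\mathcal H$
\begin{equation}
\label{eq:jensen}
\ps{Z,\Phi^{n-1}Z}\geq\|Z\|^2\Bigl(\frac{\ps{Z,\Phi Z}}{\|Z\|^2}\Bigr)^{n-1}.
\end{equation}
The operator $P^L$ is positive semidefinite and fixes the constants, so
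$\ps{Q,\Phi Q}\geq\|\bE Q\|_F^2=(k-1)(1-1/k)$. The choice $Z=Q$ proves the
lower bound in~\eqref{eq:main}.

For the second item, \eqref{eq:mix} provides $n_0\leq Ck\log(k/\delta)$ such
that the law of $T_{n_0L}$ is within $\delta/2$ of $\mu$. The first $n_0$
factors of $M_n$ have norm at most one. Applying the first item and Markov's
inequality to the product of the others, we get
\[
\bP(\|M_n\|>\varepsilon)\leq\frac\delta2
+\frac k{\varepsilon^2}\,e^{-(n-n_0)/\tau_L}.
\]
As $\tau_L\geq k$, this is at most $\delta$ for the stated values of $n$. The
proof of Th.~\ref{th:main} is complete.

\section{Conclusion}
\label{sec:conc}

The Markov chain that samples spanning trees becomes a nearly linear time
solver when an exact minimization is made along the cycles it visits. Its
extension to matrices with two nonzero entries per row handles every strictly
convex problem made of convex quadratic node and edge terms, with an operation
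count that does not depend on the coefficients. The dependence between
successive cycles costs a factor of order $\log k$ in the worst case. Two
questions are left open. One is the behavior of the method in finite precision.
The other is whether a version whose weights follow the current iterate can
treat the total variation at a comparable cost.

\appendices

\section{Proof of Lem.~\ref{lem:green}}
\label{app:green}

Working coordinatewise, we may assume that the functions are real valued. Let
$\cL_j$ be the space of the centered functions of $H_j$. Note that
$\cL_k=\{0\}$. For $1\leq j\leq k$, define $D_j:\cL_j\to\cL_{j-1}$ by
$D_jh=\bE[h(H_j)\mid H_{j-1}]$. Its adjoint $D_j^*$ is the conditional
expectation given $H_j$, and $P=D_1^*D_1$ on $\cL_1$.

We first show that, on $\cL_j$ and for $1\leq j<k$,
\begin{equation}
\label{eq:ko}
I-D_j^*D_j\succeq\frac{k-j}{k-j+1}\,(I-D_{j+1}D_{j+1}^*).
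\end{equation}
This is the comparison used in \cite{ko,alov}, and it has a short proof in our
setting. Let $h\in\cL_j$. The function $D_jh$ is the average of
$h(H_{j-1}+g)$ over the $k-j+1$ elements $g\notin H_{j-1}$. Expanding its
square and using Prop.~\ref{prop:exp}, we get
\begin{multline*}
(k-j+1)\|D_jh\|^2=\|h\|^2\\
+(k-j)\,\bE\bigl[h(H_{j+1}-g_{j+1})\,h(H_{j+1}-g_j)\bigr].
\end{multline*}
Condition on $H_{j+1}=H$. By~\eqref{eq:rankone}, the pair $(g_{j+1},g_j)$ has
the symmetric law
\[
(g,g')\mapsto\frac{\Pi_H(g,g)\Pi_H(g',g')-\Pi_H(g,g')^2}{j(j+1)}.
\]
Set $\varphi(g)=h(H-g)-D_{j+1}^*h(H)$ if $\Pi_H(g,g)>0$, and $\varphi(g)=0$
otherwise. Then $\sum_g\Pi_H(g,g)\varphi(g)=0$. The conditional covariance of
$h(H-g_{j+1})$ and $h(H-g_j)$ is therefore
\[
-\frac1{j(j+1)}\sum_{g,g'}\varphi(g)\varphi(g')\Pi_H(g,g')^2.
\]
It is nonpositive, because the sum equals
$\|\Pi_H\mathrm{diag}(\varphi)\Pi_H\|_F^2$. Hence
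\[
(k-j+1)\|D_jh\|^2\leq\|h\|^2+(k-j)\|D_{j+1}^*h\|^2,
\]
which is~\eqref{eq:ko}.

We now prove, by descending induction on $j$, that
$I-D_j^*D_j\succeq I/(k-j+1)$ on $\cL_j$, and that for $\psi\in\cL_j$,
\begin{equation}
\label{eq:ind}
\ps{\psi,(I-D_j^*D_j)^{-1}\psi}\leq\sum_{i=j}^{k-1}\frac{k-j+1}{k-i}
\bigl\|\bE[\psi\mid H_i]\bigr\|^2.
\end{equation}
Both claims are trivial for $j=k$. Assume them for $j+1$, and write
$D=D_{j+1}$. The operators $DD^*$ and $D^*D$ have the same norm, so
$I-DD^*\succeq I/(k-j)$. The first claim then follows from~\eqref{eq:ko}.
Inversion reverses the order of positive definite operators, so~\eqref{eq:ko}
also gives
\begin{align*}
(I-D_j^*D_j)^{-1}&\preceq\frac{k-j+1}{k-j}\,(I-DD^*)^{-1}\\
&=\frac{k-j+1}{k-j}\bigl(I+D(I-D^*D)^{-1}D^*\bigr).
\end{align*}
Apply the induction hypothesis to $D^*\psi$. By the Markov property,
$\bE[D^*\psi\mid H_i]=\bE[\psi\mid H_i]$ for $i\geq j+1$, and we
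obtain~\eqref{eq:ind}. The case $j=1$ is the lemma.

\section{Proof of Th.~\ref{th:lower}}
\label{app:lower}

Here $m=q(q-1)/2$, $k=(q-1)(q-2)/2$, and $\mu$ is the uniform law on the
spanning trees. We assume throughout that $q$ is large.

\subsection{Subtrees of a uniform spanning tree}

We recall a classical computation. A given tree with $y$ nodes is contained in
$yq^{q-y-1}$ spanning trees of the complete graph~\cite{moon}. Let $T\sim\mu$,
and condition on the subtree $S$ of $T$ spanned by a fixed nonempty set of
nodes. This amounts to conditioning on $S\subset T$. Let $y$ be the number of
nodes of $S$, and let $d$ be the distance in $T$ from a fixed node outside $S$
to $S$. Counting the possible paths gives, for $1\leq i\leq q-y$,
\begin{equation}
\label{eq:branch}
\bP(d=i\mid S)=\frac{y+i}q\prod_{l=1}^{i-1}\Bigl(1-\frac{y+l}q\Bigr).
\end{equation}
The product equals $\bP(d\geq i\mid S)$, so that
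\[
\bE[(y+d)^2-y^2\mid S]\leq\sum_{i\geq1}2(y+i)\,\bP(d\geq i\mid S)=2q.
\]
Adding the nodes one at a time, we see that the subtree spanned by at most $p$
fixed nodes satisfies
\begin{equation}
\label{eq:size}
\bE y\leq(\bE y^2)^{1/2}\leq\sqrt{2qp}.
\end{equation}

\subsection{Separation of scales}

For $1\leq j\leq\sqrt q$, let $\lambda_j=\Pi_{H_{j+1}}(g_1,g_1)$. This quantity
is positive and nondecreasing in $j$. We claim that
\begin{equation}
\label{eq:scales}
\bE[\lambda_j/\lambda_{j'}]\leq13\,(j/j')^{1/4},\qquad j\leq j'\leq\sqrt q.
\end{equation}

The sequence $(H_0,g_1,\ldots,g_{j+1})$ is obtained from a tree $T\sim\mu$ and
$j+1$ independent uniform edges, by conditioning these edges to be distinct and
outside $T$. This event has probability at least $1-(j+1)(q+j)/m\geq1/2$. The
mean of a nonnegative variable is therefore at most twice its mean for
independent edges.

Given $H_{j+1}=H$, the edge $g_1$ has the same law as $g_{j+1}$, namely
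$\Pi_H(g,g)/(j+1)$. So $(j+1)\bE[1/\lambda_j]$ is the mean number of edges that
lie on a cycle of $H_{j+1}$. Such an edge is one of $g_1,\ldots,g_{j+1}$, or it
belongs to the subtree of $H_0$ spanned by their endpoints. By~\eqref{eq:size},
\begin{equation}
\label{eq:up}
\bE[1/\lambda_j]\leq1+4\sqrt{q/(j+1)}\leq5\sqrt{q/j}.
\end{equation}

Next, write $g_1=\{v,v'\}$, with the endpoints in random order. Let $S$ be the
subtree of $H_0$ spanned by $v'$ and the endpoints of $g_2,\ldots,g_{j+1}$, and
let $d$ be the distance in $H_0$ from $v$ to $S$. Each of the $d$ edges leading
from $v$ to $S$ forms, together with $g_1$, a cut of $H_{j+1}$. Every
$z\in K_{H_{j+1}}$ thus has the same absolute value on these $d+1$ edges. As
$\lambda_j$ is the maximum of $z(g_1)^2/\|z\|^2$ over this space, we get
$1/\lambda_j\geq d+1$.

For independent edges, $\bP(d=i)\leq(\bE y+i)/q$ for all $i\geq0$. This follows
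from~\eqref{eq:branch} if $i\geq1$, and from the uniformity of $v$ among the
nodes other than $v'$ if $i=0$. Moreover $\bE y\leq\sqrt{6qj}$
by~\eqref{eq:size}. Summing over $i$, we obtain for $s\in(0,1]$
\begin{equation}
\label{eq:low}
\bP\bigl(1/\lambda_j\leq s\sqrt{q/j}\bigr)\leq2(\sqrt6\,s+s^2)\leq8s.
\end{equation}
Since $\lambda_j/\lambda_{j'}\leq1$, the bounds \eqref{eq:up}
and~\eqref{eq:low} give
\[
\bE[\lambda_j/\lambda_{j'}]\leq8s+5s^{-1}\sqrt{j/j'}.
\]
The choice $s=(j/j')^{1/4}$ proves~\eqref{eq:scales}.

\subsection{A slowly varying test function}

Let $J=\lfloor\frac12\log_2q\rfloor$ and $\cJ=\{2,4,\ldots,2^J\}$. Draw
$T\sim\mu$, then $e$ uniformly in $E\setminus T$. Independently of $e$, draw a
uniform ordering of $E\setminus T$, and let $R_j$ be the set of its first $j$
elements. Define
\begin{align*}
B&=\frac1J\sum_{j\in\cJ}\bE[\Pi_{(T+e)\cup R_j}\mid T,e],\\
B'&=\frac1J\sum_{j\in\cJ}\bE[\Pi_{T\cup R_j}\mid T].
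\end{align*}
Given $(T,e)$, the set $R_j\setminus\{e\}$ is a uniform subset of
$E\setminus(T+e)$, of size $j-1$ with probability $j/k$ and of size $j$
otherwise. Thus $B$ depends only on $T+e$, and $Z=\Pi-B$ can be seen as a
function of $H_1$.

Since $uu\tp\preceq B\preceq\Pi$, we have $0\preceq Z\preceq Q$ pointwise, and
in particular $Z\in\mathcal H$. The operator $\Phi$ preserves the pointwise
semidefinite order, so~\eqref{eq:repr} gives
\begin{equation}
\label{eq:compare}
\bE\|M_n\|_F^2\geq\ps{Z,\Phi^{n-1}Z}.
\end{equation}
Also, $\tr B\leq\sqrt q+1$, hence $\|Z\|^2\geq k-2(\sqrt q+1)\geq k/2$.

The quantity $\cE_1(Z)$ is the mean conditional variance of $B$ given $T$. As
$B'$ is a function of $T$, Jensen's inequality gives
\[
\cE_1(Z)\leq\bE\|B-B'\|_F^2\leq\frac1{J^2}\,
\bE\Bigl\|\sum_{j\in\cJ}\Delta_j\Bigr\|_F^2,
\]
where $\Delta_j=\Pi_{(T+e)\cup R_j}-\Pi_{T\cup R_j}$. If $e\in R_j$, then
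$\Delta_j=0$. Otherwise, by~\eqref{eq:rankone}, $\Delta_j$ is the projector
onto the vector $z_j=\Pi_{(T+e)\cup R_j}\delta_e$. Let $j\leq j'$. On the event
$e\notin R_{j'}$, we have $\ps{z_j,z_{j'}}=\|z_j\|^2$, and therefore
\[
\tr(\Delta_j\Delta_{j'})=\|z_j\|^2/\|z_{j'}\|^2.
\]
Conditionally on this event, the right-hand side has the law of
$\lambda_j/\lambda_{j'}$. Summing~\eqref{eq:scales} over the pairs of scales in
$\cJ$, we obtain $\cE_1(Z)\leq C/J\leq C/\log k$.

Suppose that $L\leq\log k$. Since $I-P^L\preceq L(I-P)$,
\[
\frac{\cE_L(Z)}{\|Z\|^2}\leq\frac{CL}{k\log k}\leq\frac C{\tau_L}\leq\frac12.
\]
The theorem then follows from \eqref{eq:rayleigh}, \eqref{eq:jensen}
and~\eqref{eq:compare}. If $L>\log k$, then $\tau_L\leq3k$, and the theorem
follows from the lower bound in~\eqref{eq:main}.

\begin{remark}
The tree has to move. Suppose that $T\sim\mu$ is frozen, and that the updates
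use the cycles $\gamma$ of independent uniform edges $e\notin T$. Let
$W=\bE[uu\tp\mid T]$. The vectors of $K$ that vanish on $T$ form a space of
dimension at least $k-q$, on which the trace of $W$ is at most
$\bE[u(e)^2\mid T]=\bE[1/|\gamma|\mid T]$. By~\eqref{eq:branch} with $y=1$, we
have $\bE[1/|\gamma|]\leq C/\sqrt q$. Since
$(\Pi-W)^{2n}\succeq\Pi-2nW$, this gives
\[
\bE\|M_n\|_F^2\geq\bE\tr(\Pi-W)^{2n}\geq k-q-Cn/\sqrt q.
\]
A frozen random tree thus needs at least on the order of $k\sqrt q$ updates to
halve the mean squared error, against $k\log k$ for the moving tree.
\end{remark}

\end{document}
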